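# Recovering the whitened direction under approximate factor models: exact minimax risk and infinitely many phase transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two Gaussian classes in dimension $p$, with $n\le p$ observations each, whose whitened mean difference $\zeta=\Sigma^{-1/2}(\mu_2-\mu_1)$ is sparse. Chen and Tang showed that $n\gg\ln p$ observations recover $\zeta$ when the non-spiked eigenvalues of $\Sigma$ are equal, and asked what happens under an approximate factor model. We give the exact answer when these eigenvalues are only known to lie in $[1,\kappa]$. For $n=p^\alpha$, the minimax relative error converges to a step function of $\alpha$ that drops at each of $\alpha=1/2,2/3,3/4,\dots$. Its height $\omega_k$ on the $k$th step solves a quadratic extremal problem for polynomials, and a polynomial-time estimator attains it. The support of $\zeta$ can be recovered if and only if its nonzero coordinates exceed $\sqrt2\,\omega_k\|\zeta\|$. We evaluate $\omega_k$ within a factor of six for all $k$ and $\kappa$. It decays exponentially in $k$ at a rate of order $\kappa^{-1/6}$, against $\kappa^{-1/2}$ without sparsity. We also find the limiting minimax classification error.

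## 1 Introduction

Let $\mathbf Z$ be drawn with equal probabilities from $\mathcal N_p(\mu_1,\Sigma)$ or $\mathcal N_p(\mu_2,\Sigma)$, and write $\delta=\mu_2-\mu_1$. Fisher's rule assigns $\mathbf Z$ to the second class when
$$
\zeta^\top\Sigma^{-1/2}\Bigl(\mathbf Z-\frac{\mu_1+\mu_2}{2}\Bigr)>0,\qquad \zeta=\Sigma^{-1/2}\delta,
$$
and it attains the Bayes error $\Phi(-\|\zeta\|/2)$. The *whitened direction* $\zeta$ divides the squared distance between the classes into one contribution $\zeta_j^2$ per feature. For standardized features it is proportional to the vector of population CAT scores, which are used to rank and select correlated variables (Zuber and Strimmer, 2009; Ahdesmäki and Strimmer, 2010).

When $p$ exceeds the sample size, one usually assumes that $\delta$ is sparse (Fan and Fan, 2008) or that $\Sigma^{-1}\delta$ is sparse (Cai and Liu, 2011; Cai and Zhang, 2019). In either case a vector of fixed sparsity can be estimated from $n\gg\ln p$ observations, for every well-conditioned $\Sigma$.

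Chen and Tang (2026) assumed instead that $\zeta$ is $s$-sparse. They took $\Sigma$ to be a multiple of the identity plus a few spikes of order $p$. They showed that whitening by PCA, followed by screening, recovers the support of $\zeta$ and gives a Bayes-optimal classifier when $s\sqrt{n^{-1}\ln p}\to0$. Their whitening step uses the equality of the non-spiked eigenvalues, and they left the approximate factor model as an open problem.

In this paper we solve that problem for the model of Chamberlain and Rothschild (1983), in which the idiosyncratic covariance has bounded eigenvalues and no further structure. Suppose these eigenvalues lie in $[1,\kappa]$ with $\kappa>1$, and define $\omega_k>0$ by
$$
\omega_k^{-2}=\max_{\deg h\le 2k}\ \min_{1\le t\le\sqrt\kappa}\ \bigl\{h(t)+h(-t)-h(t)^2\bigr\},\tag{1.1}
$$
where $h$ ranges over real polynomials. For fixed $s\ge2$ and $n=p^\alpha$ we prove that
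$$
\inf_{\hat\zeta}\ \sup\ \frac{\mathbb E\|\hat\zeta-\zeta\|}{\|\zeta\|}\longrightarrow\omega_k
\qquad\text{whenever}\qquad 1-\frac1k<\alpha<1-\frac1{k+1}.
$$
Thus a sparse $\zeta$ behaves quite differently from a sparse $\delta$ or $\Sigma^{-1}\delta$. A logarithmic sample gives error $\omega_1$, nothing improves on this until $n$ reaches $\sqrt p$, and consistency requires $n=p^{1-o(1)}$.

In summary, Section 2 constructs an estimator from the maximizer in (1.1). Section 3 evaluates $\omega_k$, shows that the estimator is minimax with the exact constant, and gives the exact threshold for support recovery. Section 4 treats non-sparse $\zeta$ and the classification error. All proofs are in Section 6.

## 2 Methodology

### 2.1 Notation and settings

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The support of $\zeta$ is $\mathcal S_\zeta$.

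We observe $n$ independent vectors from each class, with sample means $\bar X_1,\bar X_2$. In all limits $n\to\infty$ and $n\le p$. The quantities $\kappa>1$, $\Delta>0$, $d\ge0$, $k\ge1$ and $L\ge\max\{\kappa,2d\}$ are fixed, and constants $c,C$ may depend on them.

**Assumption 1 (Approximate factor model).** The eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and the diagonal of $\Sigma$ satisfy
$$
\lambda_j\ge p/L\quad(j\le d),\qquad 1\le\lambda_j\le\kappa\quad(j>d),\qquad \max_j\Sigma_{jj}\le L .
$$

The lower endpoint $1$ is a choice of scale. The model of Chen and Tang corresponds to $\kappa=1$, and $d=0$ gives all well-conditioned matrices.

Let $\mathcal U$ be the $p\times d$ matrix of leading eigenvectors. Since $\lambda_d\|\mathcal U^\top e_j\|^2\le\Sigma_{jj}$, it has bounded coherence:
$$
\|\mathcal U^\top z\|\le Lp^{-1/2}\|z\|_1\qquad\text{for all }z.\tag{2.1}
$$
Let $\Theta_s$ be the set of $(\mu_1,\mu_2,\Sigma)$ satisfying Assumption 1 with $\|\zeta\|=\Delta$ and $|\mathcal S_\zeta|\le s$.

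### 2.2 Whitening as an estimating equation

Suppose for the moment that $d=0$. The matrix $\Sigma^{-1/2}$ cannot be estimated when $n\ll p$, but the entries of low powers of $\Sigma$ can. One could therefore approximate $\zeta$ by $Q(\Sigma)\delta$ for a polynomial $Q$.

Sparsity allows more, because a sparse vector can be recovered from a linear system whose entries are known only approximately. Let $h$ be a maximizer in (1.1), and write
$$
h(t)=P(t^2)-tQ(t^2),\qquad P(x)=\sum_{m=0}^kP_mx^m,\qquad Q(x)=\sum_{m=0}^{k-1}Q_mx^m .
$$
Then $P(\Sigma)\zeta-Q(\Sigma)\delta=h(\Sigma^{1/2})\zeta$. We estimate $\zeta$ by solving an empirical version of $P(\Sigma)z=Q(\Sigma)\delta$ under an $\ell_1$ constraint. By (1.1),
$$
2P(t^2)\ \ge\ \omega_k^{-2}+h(t)^2\qquad(1\le t\le\sqrt\kappa),\tag{2.2}
$$
and this inequality controls the bias.

### 2.3 Combining PCA and the estimating equation

A Helmert transformation within each class gives $2n-2$ independent $\mathcal N_p(0,\Sigma)$ vectors that are independent of $\bar X_1,\bar X_2$. Use them as the rows of matrices $Y_0,\dots,Y_{k+1}$, each with $n_0=\lfloor(2n-2)/(k+2)\rfloor$ rows. Put $\hat\delta=\bar X_2-\bar X_1$.

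**Algorithm 1.**

1. Let $\hat{\mathcal U}$ contain the $d$ leading right singular vectors of $Y_0$, and put $F_l=Y_l\hat{\mathcal U}$.
2. Regress out the principal component scores. For $1\le l\le k$, set
$$
S_l=\frac{Y_l^\top\{I-F_l(F_l^\top F_l)^{-1}F_l^\top\}Y_l}{n_0-d},\qquad
\tilde\delta=\hat\delta-Y_{k+1}^\top F_{k+1}(F_{k+1}^\top F_{k+1})^{-1}\hat{\mathcal U}^\top\hat\delta .
$$
3. Let $\hat A$ be the symmetric part of $\sum_{m=0}^kP_mS_1\cdots S_m$, and let $\hat b=\sum_{m=0}^{k-1}Q_mS_1\cdots S_m\tilde\delta$.
4. With $\mathcal B=\{z:\|z\|_1\le\sqrt s\Delta,\ \|z\|\le\Delta\}$, find $\hat\zeta\in\mathcal B$ such that
$$
(\hat\zeta-z)^\top(\hat A\hat\zeta-\hat b)\le1/n\qquad\text{for all }z\in\mathcal B.\tag{2.3}
$$
5. Let $\hat{\mathcal S}$ index the $s$ largest coordinates of $\hat\zeta$ in absolute value.

Empty products equal $I$, and the regressions are omitted when $d=0$. Condition (2.3) asks only for an approximate stationary point of $\frac12z^\top\hat Az-\hat b^\top z$ on $\mathcal B$. The Frank–Wolfe method finds one in polynomial time, even if $\hat A$ is indefinite (Lacoste-Julien, 2016). Problem (1.1) is a concave maximization in $2k+1$ variables and does not involve the data.

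### 2.4 Related works

The closest work in technique is that of Kong and Valiant (2018), who estimate the unexplained variance of a regression with unknown covariance. They approximate the relevant function of $\Sigma$ by a polynomial, estimate terms of order $k$ with error $p^{(k-1)/2}n^{-k/2}$, and prove lower bounds by matching moments. The sample sizes $p^{1-1/k}$ and this general strategy come from their work. Their target is a scalar, they use no sparsity, and their bounds do not identify a limiting risk.

Duality between polynomial approximation and moment matching is standard in functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Wu and Yang, 2016). Here best polynomial approximation gives the answer only for non-sparse $\zeta$. Under sparsity it is replaced by (1.1), which to our knowledge is new.

The use of a possibly indefinite surrogate Gram matrix under an $\ell_1$ constraint follows Loh and Wainwright (2012). To evaluate (1.1) we use the two-variable Chebyshev polynomials of Koornwinder (1974). The cubic that defines them here was suggested by the equilibrium problem of the $O(n)$ matrix model (Kostov, 1989).

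## 3 Theoretical properties

We first evaluate $\omega_k$. Let $u>1$ and $\rho>1$ be defined by
$$
\kappa=\frac{u(u+2)^3}{(u+1)(u-1)^3},\qquad \rho=u+\sqrt{u^2-1}.\tag{3.1}
$$
The rational function in (3.1) decreases from $\infty$ to $1$, so $u$ is unique.

**Theorem 1.** *For every $\kappa>1$ we have $1>\omega_1>\omega_2>\cdots$, and for every $k\ge1$,*
$$
\tfrac23\,\rho^{-2k}\le\omega_k\le4\,\rho^{-2k}.
$$
*Moreover $\ln\rho\sim\sqrt6\,(2\kappa)^{-1/6}$ as $\kappa\to\infty$.*

The $k$th range of sample sizes is described by two conditions:
$$
(\mathrm U_k)\quad \frac{s^2p^{k-1}\ln p}{n^k}\to0,\qquad\qquad(\mathrm L_k)\quad\frac{n^{k+1}}{p^k}\to0 .
$$
Condition $(\mathrm U_1)$ is the scaling used by Chen and Tang. Our main result is the following.

**Theorem 2.** *(i) Under $(\mathrm U_k)$, Algorithm 1 satisfies $\|\hat\zeta-\zeta\|\le\omega_k\Delta+o_P(1)$, uniformly over $\Theta_s$.*

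*(ii) Under $(\mathrm L_k)$, for $s\ge2$, every sequence of estimators $\tilde\zeta$ satisfies*
$$
\liminf\ \sup_{\Theta_s}\mathbb E\|\tilde\zeta-\zeta\|_\infty\ge\omega_k\Delta .
$$

*When both conditions hold and $s\ge2$, the minimax risk therefore converges to $\omega_k\Delta$ in both the $\ell_2$ and the $\ell_\infty$ norm.*

Since the $\omega_k$ decrease strictly, each exponent $1-1/k$ with $k\ge2$ is a discontinuity of the limiting risk. Since they are positive and tend to zero, for fixed $s\ge2$ the minimax risk tends to zero if and only if $\ln n/\ln p\to1$.

We next consider feature selection. Fix $s\ge1$ and $0<\tau\le s^{-1/2}$, with $\tau=1$ if $s=1$. Let $\Theta_s(\tau)$ be the subset of $\Theta_s$ on which $|\mathcal S_\zeta|=s$ and $\min_{j\in\mathcal S_\zeta}|\zeta_j|\ge\tau\Delta$.

**Theorem 3.** *(i) If $\tau>\sqrt2\,\omega_k$ and $(\mathrm U_k)$ holds, then $\sup_{\Theta_s(\tau)}\mathbb P(\hat{\mathcal S}\ne\mathcal S_\zeta)\to0$.*

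*(ii) If $\tau\le\sqrt2\,\omega_k$ and $(\mathrm L_k)$ holds, then every sequence of selectors $\tilde{\mathcal S}$ satisfies*
$$
\liminf\ \sup_{\Theta_s(\tau)}\mathbb P(\tilde{\mathcal S}\ne\mathcal S_\zeta)\ge\tfrac12 .
$$

**Corollary 1.** *Let $k_*$ be the least $k\ge1$ with $\sqrt2\,\omega_k<\tau$. Support recovery over $\Theta_s(\tau)$ is possible in polynomial time if $n\gg p^{1-1/k_*}(\ln p)^{1/k_*}$. If $k_*\ge2$, it is impossible when $n\ll p^{1-1/k_*}$.*

This is Theorem 3 with $k=k_*$ in (i) and $k=k_*-1$ in (ii). For $s\ge2$ and $\kappa\ge2$, Theorem 1 shows that $k_*$ is within absolute constant factors of $\kappa^{1/6}\ln(1/\tau)$.

**Remark 1.** Every covariance matrix used in the lower bounds of Theorems 2 and 3 is the identity plus a positive semidefinite matrix of rank at most $d+2k+1$. Its eigenvalues, and two candidates for $\zeta$, may be revealed to the statistician. Hence adding finitely many bounded spikes, with unrestricted eigenvectors, to the model of Chen and Tang already produces the full difficulty of the approximate factor model.

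## 4 Extensions

### 4.1 Non-sparse whitened directions

To measure what sparsity contributes, consider $\Theta_p$, where the support is unrestricted. Let
$$
E_k=\min_{\deg Q\le k-1}\ \max_{1\le t\le\sqrt\kappa}|1-tQ(t^2)| .
$$

**Theorem 4.** *If $p^{k-1}\ln p=o(n^k)$ and $(\mathrm L_k)$ holds, then*
$$
\inf_{\tilde\zeta}\sup_{\Theta_p}\mathbb E\|\tilde\zeta-\zeta\|_\infty\to E_k\Delta .
$$

Theorem 1 of Eremenko and Yuditskii (2007) implies $E_k^{1/k}\to(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Sparsity thus leaves the transitions in place, but improves the rate of decay from order $\kappa^{-1/2}$ to order $\kappa^{-1/6}$. The gain is visible at small $k$, as these evaluations of the formulas show.

| $u$ | $\kappa$ | $E_1=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ | upper bound on $\omega_1$ | upper bound on $\omega_2$ |
|---|---|---|---|---|
| 5 | 4.5 | 0.36 | 0.041 | 0.00042 |
| 3 | 11.7 | 0.55 | 0.12 | 0.0035 |
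| 2 | 42.7 | 0.73 | 0.29 | 0.021 |
| 1.5 | 205.8 | 0.87 | 0.59 | 0.086 |

### 4.2 Classification error

Knowing $\zeta$ does not allow one to whiten a new observation. As a result, the classification error has no transitions in this range of sample sizes.

**Theorem 5.** *Let $s\ge1$, $s^2\ln p=o(n)$ and $n=o(p)$. With equal class probabilities, the minimax misclassification probability over $\Theta_s$ converges to*
$$
\Phi(-\gamma\Delta/2),\qquad \gamma=\frac{2\kappa^{1/4}}{1+\sqrt\kappa}<1 .
$$

Uniform Bayes optimality with $n=o(p)$ therefore fails for every $\kappa>1$. The factor $\gamma$ is a Kantorovich constant. Bickel and Levina (2004) obtained the same expression, with $\kappa$ in place of $\sqrt\kappa$, for the independence rule.

## 5 Discussion

Under an approximate factor model, whitened features can be selected from $n=o(p)$ observations with no structure on the idiosyncratic covariance. The required exponent is determined exactly by (1.1). Selection remains possible at sample sizes where Bayes-optimal classification is not.

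Our results concern Gaussian data, a known interval $[1,\kappa]$ and fixed $k$. They do not describe the windows between $(\mathrm L_{k-1})$ and $(\mathrm U_k)$, which have logarithmic width for fixed $s$. Chen and Tang also proposed a low-rank plus sparse model. Our least favourable covariances are dense, so the lower bounds do not apply to that smaller class.

## 6 Proofs of Stated Results

Stochastic orders are taken along an arbitrary sequence of parameters in the class considered, which makes them uniform. We use the Davis–Kahan theorem and Bernstein's inequality (see Vershynin, 2018). We also use that, for $N\le q$, the singular values of an $N\times q$ standard Gaussian matrix lie in $[\sqrt q-2\sqrt N,\sqrt q+2\sqrt N]$ with probability at least $1-2e^{-N/2}$.

### 6.1 Preliminary results

The first lemma is the optimality condition for (1.1).

**Lemma 1.** *The maximum in (1.1) is attained, and $\omega_k<1$. For any maximizer $h$ there is a probability measure $\nu$, supported on at least $2$ and at most $\deg h+1$ points of $[1,\sqrt\kappa]$, such that*
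$$
\int gh\,d\nu=\int\frac{g(t)+g(-t)}2\,d\nu(t)\quad(\deg g\le2k),\qquad\int h^2d\nu=\omega_k^{-2}.\tag{6.1}
$$

*Proof.* Write $\psi_t(h)=h(t)+h(-t)-h(t)^2$, and let $|h|$ be the supremum norm on $[1,\sqrt\kappa]$. Equivalence of norms gives $\min_t\psi_t(h)\le C|h|-|h|^2$, so the maximum is attained. Constants give a value at most $1$, while $h=1-t/\sqrt\kappa$ gives a value greater than $1$. Hence $\omega_k<1$ and every maximizer $h$ is nonconstant.

The polynomial $t\mapsto\psi_t(h)-\omega_k^{-2}$ has degree $2\deg h$ and is nonnegative on the interval. Its interior zeros are multiple, so it has at most $\deg h+1$ zeros there. At each such zero consider the derivative
$$
g\mapsto g(t)+g(-t)-2h(t)g(t).
$$
Some convex combination of these functionals vanishes. Otherwise a separating polynomial $g$ would make all of them positive, and $h+\eta g$ would improve on $h$ for small $\eta>0$. The weights define $\nu$ and give the first identity.

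Taking $g=h$ gives $\omega_k^{-2}=\int\psi_t(h)\,d\nu=\int h^2d\nu$. Taking $g=1$ gives $\int h\,d\nu=1$. Since $\int h^2d\nu>1$, the measure $\nu$ is not a point mass. ∎

The next lemma concerns Steps 1–3 of Algorithm 1. Put $\epsilon_n=(p^{k-1}\ln p/n^k)^{1/2}$ and
$$
R=\Sigma^{1/2}(I-\mathcal U\mathcal U^\top),\qquad
\Sigma_\perp=\Sigma-\Sigma\hat{\mathcal U}(\hat{\mathcal U}^\top\Sigma\hat{\mathcal U})^{-1}\hat{\mathcal U}^\top\Sigma,\qquad
\delta_\perp=\Sigma_\perp\Sigma^{-1}\delta .
$$

**Lemma 2.** *If $\epsilon_n\to0$, then uniformly over $\Theta_p$,*
$$
\|\Sigma_\perp-R^2\|+\|\delta_\perp-R\zeta\|=o_P(1),\tag{6.2}
$$
$$
\max_{m\le k}\|S_1\cdots S_m-\Sigma_\perp^m\|_{\max}+\max_{m\le k-1}\|S_1\cdots S_m\tilde\delta-\Sigma_\perp^m\delta_\perp\|_\infty=O_P(\epsilon_n).\tag{6.3}
$$

*Proof.* We have $\mathbb E\|Y_0^\top Y_0/n_0-\Sigma\|_F^2\le2(\operatorname{tr}\Sigma)^2/n_0=o(p^2)$, and the eigengap is at least $p/L-\kappa$. By Davis–Kahan, the orthogonal complements of $\hat{\mathcal U}$ and $\mathcal U$ have orthonormal bases with $\|\hat{\mathcal U}_\perp-\mathcal U_\perp\|=o_P(1)$. The ranges of $\Sigma^{1/2}\hat{\mathcal U}$ and $\Sigma^{-1/2}\hat{\mathcal U}_\perp$ are orthogonal complements of each other, so
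$$
\Sigma_\perp=\hat{\mathcal U}_\perp(\hat{\mathcal U}_\perp^\top\Sigma^{-1}\hat{\mathcal U}_\perp)^{-1}\hat{\mathcal U}_\perp^\top .
$$
The same expression with $\mathcal U_\perp$ equals $R^2$. Since $\|\Sigma^{-1}\|\le1$ and $\mathcal U_\perp^\top\Sigma^{-1}\mathcal U_\perp\succeq I/\kappa$, we obtain $\|\Sigma_\perp-R^2\|=o_P(1)$. Also $\delta_\perp-R\zeta=(\Sigma_\perp-R^2)\Sigma^{-1/2}\zeta$. This proves (6.2).

Condition on $Y_0$, on the event $\|\Sigma_\perp\|\le2\kappa$. With $B=\Sigma\hat{\mathcal U}(\hat{\mathcal U}^\top\Sigma\hat{\mathcal U})^{-1}$, the rows of $Y_l-F_lB^\top$ are independent $\mathcal N(0,\Sigma_\perp)$ vectors, independent of $F_l$. Hence the $(n_0-d)S_l$ are independent Wishart matrices with $n_0-d$ degrees of freedom and scale $\Sigma_\perp$.

Likewise, given $F_{k+1}$ and $\hat{\mathcal U}^\top\hat\delta$, we have $\tilde\delta\sim\mathcal N(\delta_\perp,\varsigma^2\Sigma_\perp)$, independently of the $S_l$, where
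$$
\varsigma^2=\frac2n+\hat\delta^\top\hat{\mathcal U}(F_{k+1}^\top F_{k+1})^{-1}\hat{\mathcal U}^\top\hat\delta=O_P(1/n).
$$
The last bound holds because $F_{k+1}^\top F_{k+1}\succeq\frac{n_0}2\hat{\mathcal U}^\top\Sigma\hat{\mathcal U}$ with probability tending to one, and $\hat\delta^\top\hat{\mathcal U}(\hat{\mathcal U}^\top\Sigma\hat{\mathcal U})^{-1}\hat{\mathcal U}^\top\hat\delta$ has mean at most $\Delta^2+2d/n$. Consequently
$$
\|\tilde\delta\|=O_P(\sqrt{p/n}),\qquad\|\Sigma_\perp^m(\tilde\delta-\delta_\perp)\|_\infty=O_P(\sqrt{\ln p/n}).
$$

Since $\epsilon_n\to0$ and $n\le p$, we have $\ln p=o(n)$. For fixed vectors $x,z$, Bernstein's inequality and the singular value bound give, with probability $1-O(p^{-3})$,
$$
|x^\top(S_l-\Sigma_\perp)z|\le C\sqrt{\ln p/n}\,\|x\|\|z\|,\qquad\|S_lz\|\le C\sqrt{p/n}\,\|z\| .
$$
Apply these bounds to each term of
$$
S_1\cdots S_m-\Sigma_\perp^m=\sum_{l=1}^m\Sigma_\perp^{l-1}(S_l-\Sigma_\perp)S_{l+1}\cdots S_m,
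$$
conditioning each time on the factors to the right. A union bound gives
$$
\|(S_1\cdots S_m-\Sigma_\perp^m)z\|_\infty\le C\sqrt{\ln p/n}\,(p/n)^{(m-1)/2}\|z\|
$$
simultaneously for $z\in\{e_1,\dots,e_p,\tilde\delta\}$, with probability $1-O(1/p)$. This proves (6.3). ∎

For the lower bounds we embed a fixed small model in high dimension. Fix $r,\ell\ge1$, a positive definite matrix $\Sigma_0$ of order $r+\ell$, and $\mu_0\in\mathbb R^{r+\ell}$. For $V\in\mathbb R^{q\times\ell}$ with orthonormal columns, let
$$
J=\operatorname{diag}(I_r,V),\qquad\Sigma_V=I+J(\Sigma_0-I)J^\top,\qquad\mu_V=J\mu_0 .\tag{6.4}
$$
Then $\Sigma_V^{-1/2}\mu_V=J\Sigma_0^{-1/2}\mu_0$.

**Lemma 3.** *Suppose that*
$$
e_1^\top\Sigma_0^me_j=0\quad(2\le j\le r,\ 0\le m\le k),\qquad e_1^\top\Sigma_0^m\mu_0=0\quad(0\le m\le k-1).\tag{6.5}
$$
*Fix labels $y_1,\dots,y_N\in\{\pm1\}$. Draw $V$ from the uniform distribution, and then draw independent rows from $\mathcal N(y_i\mu_V,\Sigma_V)$. If $N\to\infty$ and $N^{k+1}/q^k\to0$, then reversing the sign of the first column changes the law of the data matrix by $o(1)$ in total variation.*

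*Proof.* We replace the uniform prior by a nearby conjugate prior, for which the mixture density is explicit.

Write a row as $(x,w)\in\mathbb R^r\times\mathbb R^q$ and put $t=(y,x)$. Stack these vectors into matrices $T$ and $W$. Let $\vartheta=N/q\to0$ and
$$
M=\begin{pmatrix}1&\mu_0^\top\\ \mu_0&\Sigma_0+\mu_0\mu_0^\top\end{pmatrix}=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&\Gamma\end{pmatrix},
$$
where in the second partition $\Gamma$ is $\ell\times\ell$. Let $\iota$ be the coordinate vector of the first feature $x_1$, padded with zeros when needed.

*Step 1: the moment conditions.* We claim that
$$
M_{11}\iota\quad\text{and}\quad M_{12}\Gamma^mM_{21}\iota\quad(0\le m\le k-2)\quad\text{are multiples of }\iota.\tag{6.6}
$$
By (6.5) and induction, $M^m\iota=(0,\Sigma_0^me_1)$ for $m\le k$. Let $\mathcal K_m=\operatorname{span}\{\iota,\dots,M^m\iota\}$. For $m\le k$, the first block of each vector in $\mathcal K_m$ is a multiple of $\iota$, so setting that block to zero keeps the vector in $\mathcal K_m$. Induction now gives $(0,\Gamma^mM_{21}\iota)\in\mathcal K_{m+1}$ for $m\le k-1$. Multiplying by $M$ and reading the first block proves (6.6).

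*Step 2: a conjugate prior.* Let $\mathcal Q(t,v)=(t,v)^\top M^{-1}(t,v)$ for $v\in\mathbb R^\ell$. Fix a small $\eta>0$. For any $V\in\mathbb R^{q\times\ell}$ whose Gram matrix $G=V^\top V$ satisfies $\|G-I\|\le\eta$, define the Gaussian density
$$
f_V(x,w\mid y)=\frac{\exp\{-\frac12[\mathcal Q(t,V^\top w)-\|V^\top w\|^2+\|w\|^2]\}}{(2\pi)^{(q-\ell)/2}Z(G)},
$$
where
$$
Z(G)=\int\exp\{-\tfrac12[\mathcal Q(t,G^{1/2}v)-v^\top Gv+\|v\|^2]\}\,dx\,dv .
$$
The function $Z$ is smooth near $I$ and depends on neither $q$ nor $y$. When $G=I$, $f_V$ is the density of $\mathcal N(y\mu_V,\Sigma_V)$ and $(t,V^\top w)$ has second moment matrix $M$. Differentiating under the integral therefore gives
$$
\ln Z(G)-\ln Z(I)=\tfrac12\operatorname{tr}\{(G-I)(\Gamma-I)\}+D(G),\qquad|D(G)|\le C\|G-I\|^2 .
$$

Let $\pi_0$ be the law of a matrix $V$ with independent $\mathcal N(0,1/q)$ entries. Define the measure
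$$
\pi(dV)=\mathbb 1\{\|G-I\|\le\eta\}\,e^{ND(G)}\,\pi_0(dV).
$$
We have $\pi_0(\|G-I\|>a)\le Ce^{-cqa^2}$ for $a\le1$, and $N=o(q)$. Hence $\pi-\pi_0$ tends to zero in total variation.

Under $\pi_0$, the matrix $V_0=VG^{-1/2}$ is uniform. The densities $f_V$ and $f_{V_0}$ differ only on a space of dimension $r+\ell$, where their parameters differ by $O(\|G-I\|)$. Their Kullback–Leibler divergence over $N$ rows is thus $O(N\|G-I\|^2)=o_P(1)$. It follows that the density of the data is within $o(1)$ in $L^1$ of
$$
m_\eta=\int\prod_{i=1}^Nf_V(x_i,w_i\mid y_i)\,\pi(dV).
$$

*Step 3: the mixture density.* Put $H=(1-\vartheta)I+\vartheta\Gamma$. On $\{\|G-I\|\le\eta\}$, the Lebesgue density of $\pi$ is proportional to
$$
Z(G)^N\exp\{-\tfrac q2\operatorname{tr}(VHV^\top)\}.
$$
The factors $Z(G)$ cancel in $m_\eta$, leaving a truncated Gaussian integral in $V$. Let $m$ be the same integral without the truncation.

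Let $\xi$ be the column of $T$ holding the first feature, and let $T_-$ consist of the other columns. Take a singular value decomposition $W=\sum_{i\le N}\sqrt{q\sigma_i}\,a_ib_i^\top$. For a large constant $C$, the event
$$
\mathcal G=\Bigl\{\max_i|\sigma_i-1|\le C\sqrt\vartheta,\ \ \|T_-\|_F^2\le CN\Bigr\}
$$
has probability tending to one. Indeed, $WW^\top$ is a standard Wishart matrix with $q-\ell$ degrees of freedom plus a matrix of norm $O_P(N)$. The event $\mathcal G$ does not involve $\xi$, and all estimates below are uniform on it.

Complete $b_1,\dots,b_N$ to an orthonormal basis of $\mathbb R^q$, and set $v_i=V^\top b_i$. For $i\le N$ put
$$
\phi_i=\sqrt{q\sigma_i}\,v_i,\qquad\bar t_i=T^\top a_i,\qquad H_i=H/\sigma_i-I=O(\sqrt\vartheta).
$$
Up to a factor depending only on $W$, the integrand of $m$ is
$$
\exp\Bigl\{-\frac12\sum_{i\le N}\bigl[\mathcal Q(\bar t_i,\phi_i)+\phi_i^\top H_i\phi_i\bigr]-\frac q2\sum_{i>N}v_i^\top Hv_i\Bigr\}.
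$$
Integrating and using the Woodbury identity gives
$$
m=c(W)\exp\Bigl\{-\frac12\sum_{i\le N}\bar t_i^\top K_i^{-1}\bar t_i\Bigr\},\qquad K_i=M_{11}-M_{12}H_i(I+\Gamma H_i)^{-1}M_{21}.\tag{6.7}
$$

The ratio $m_\eta/m$ is the probability that $\|\sum_{i\le q}v_iv_i^\top-I\|\le\eta$ under the normalized integrand. Under that law the $v_i$ with $i>N$ are independent $\mathcal N(0,(qH)^{-1})$ vectors, and $\sum_{i\le N}\mathbb E\|v_i\|^2\le C(N+\|T\|_F^2)/q$. Hence, for every fixed $C'$,
$$
m_\eta/m\to1\quad\text{uniformly on }\mathcal G\cap\{\|\xi\|^2\le C'N\}.\tag{6.8}
$$

*Step 4: reversing the sign.* Write $H_i=\alpha_iI+\alpha_i'\Gamma$, where $|\alpha_i|\le C\sqrt\vartheta$ and $|\alpha_i'|\le C\vartheta$. Then $H_i(I+\Gamma H_i)^{-1}=\chi_i(\Gamma)$ with
$$
\chi_i(z)=\frac{\alpha_i+\alpha_i'z}{1+\alpha_iz+\alpha_i'z^2}.
$$
This function is analytic and $O(\sqrt\vartheta)$ on a disc of radius $c/\sqrt\vartheta$. By Cauchy's estimate, its coefficient of $z^j$ is at most $(C\sqrt\vartheta)^{j+1}$ in absolute value.

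By (6.6), neither $M_{11}$ nor the terms with $j\le k-2$ contribute to the off-diagonal entries of $K_i$ in the row of the first feature. Those entries are therefore $O(\vartheta^{k/2})$. Also $K_i\to M_{11}\succ0$.

It follows from (6.7) that, as a function of $\xi$, we have $m=\bar m\,\varphi(\xi)$. Here $\bar m$ does not depend on $\xi$, and $\varphi$ is a Gaussian density with covariance between $cI$ and $CI$. Its mean has squared norm at most
$$
C\vartheta^k\|T_-\|_F^2\le CN^{k+1}/q^k\to0 .
$$
Thus $\int|\varphi(\xi)-\varphi(-\xi)|\,d\xi\to0$, and $\varphi$ gives mass $o(1)$ to $\{\|\xi\|^2>C'N\}$ when $C'$ is large. Together with (6.8) and $m_\eta\le m$, the latter fact gives $\int(m-m_\eta)\,d\xi=o(\bar m)$. Therefore
$$
\int|m_\eta(\xi)-m_\eta(-\xi)|\,d\xi=o(1)\int m_\eta\,d\xi .
$$
Integrate over $\mathcal G$. Since $m_\eta$ has total mass $1+o(1)$ and mass $o(1)$ outside $\mathcal G$, the lemma follows. ∎

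In every application of (6.4), the class means are $\mp\mu_V$ and $\Sigma_0$ has spectrum in $[1,\kappa]$. If $d\ge1$, we append $d$ independent blocks of mean-zero features, each of size $\lfloor p/(2d)\rfloor$ and with covariance $I+\mathbf 1\mathbf 1^\top$. The remaining $r+q\ge p/2$ features follow (6.4). Assumption 1 then holds for large $p$, and the appended blocks carry no information. With $N=2n$, condition $(\mathrm L_k)$ implies the growth condition of Lemma 3.

### 6.2 Proof of Theorem 1

*Strict monotonicity.* Lemma 1 gives $\omega_1<1$, and clearly $\omega_{k+1}\le\omega_k$. Suppose equality holds. Then a polynomial of degree at most $2k$ is a maximizer at level $k+1$. By Lemma 1, (6.1) holds for all $g$ of degree at most $2k+2$, with $\nu$ supported on at most $2k+1$ points $t_j$. Take $g(t)=\prod_j(t_j-t)$. The left side of (6.1) is zero and the right side is positive, a contradiction.

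*A cubic.* Substituting $h=(1+g)/2$ in (1.1) gives
$$
\omega_k^{-2}=\frac{3+\mathcal M}4,\qquad\mathcal M=\max_{\deg g\le2k}\ \min_{a\le t\le b}\{2g(-t)-g(t)^2\},
$$
where, by rescaling, $[a,b]$ may be any positive interval with $b/a=\sqrt\kappa$. For $x\in[u,u+1]$ define
$$
\varrho=x+\sqrt{x^2-1},\qquad\cos\phi=\frac{u(u+1)}x-x,\qquad t=2\sqrt{x^2-1}\,(x-\cos\phi).
$$
As $x$ increases, $\varrho$ increases from $\rho$, the angle $\phi$ increases from $0$ to $\pi$, and $t$ increases from
$$
a=2(u-1)\sqrt{u^2-1}\qquad\text{to}\qquad b=2(u+2)\sqrt{u(u+2)}.
$$
By (3.1), $b/a=\sqrt\kappa$.

Let $\beta=2u^2+2u-1$. Adding and subtracting the two equations verifies that
$$
2\varrho\cos\phi+\varrho^{-2}=\beta-t,\qquad\varrho^2+2\varrho^{-1}\cos\phi=\beta+t .
$$
Hence $\varrho e^{i\phi}$, $\varrho e^{-i\phi}$ and $\varrho^{-2}$ are the roots of
$$
w^3-(\beta-t)w^2+(\beta+t)w-1=0 .
$$
For any real $t$, let $F(t)$ be the sum of the $2k$th powers of the roots of this cubic. By Newton's identities, $F$ is a real polynomial of degree at most $2k$. Replacing $t$ by $-t$ inverts the roots. So for $t\in[a,b]$, with $X=\varrho^{2k}\ge\rho^{2k}>1$ and $\theta=\cos2k\phi$,
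$$
F(t)=2X\theta+X^{-2},\qquad F(-t)=X^2+2\theta/X .\tag{6.9}
$$

*Upper bound on $\omega_k$.* For $g=F/4$, (6.9) gives
$$
2g(-t)-g(t)^2=X^2\Bigl(\frac12-\frac{\theta^2}4\Bigr)+\frac{3\theta}{4X}-\frac1{16X^4}\ \ge\ \frac{\rho^{4k}}4-1 .
$$
Hence $\omega_k^{-2}\ge\rho^{4k}/16$.

*Lower bound on $\omega_k$.* Let $g$ attain $\mathcal M$. Since $\mathcal M>0$, we have $g(t)^2\le2g(-t)$ on $[a,b]$. Let $t_0<\dots<t_{2k}$ be the points where $\phi=j\pi/(2k)$. By (6.9), $F(t_j)$ has sign $(-1)^j$, and
$$
F(t_j)^2-2F(-t_j)=2X^2+X^{-4}>0 .
$$
Put $\Lambda=\max_j|g(t_j)/F(t_j)|$. To the left of $a$, the $j$th Lagrange basis polynomial for these nodes also has sign $(-1)^j$. Interpolation therefore gives $|g|\le\Lambda F$ on $(-\infty,a)$. At a node attaining $\Lambda$,
$$
\Lambda^2F(t_j)^2=g(t_j)^2\le2g(-t_j)\le2\Lambda F(-t_j)\le\Lambda F(t_j)^2 .
$$
Thus $\Lambda\le1$, and $\mathcal M\le2g(-a)\le2F(-a)\le6\rho^{4k}$. Hence $\omega_k^{-2}\le\frac94\rho^{4k}$.

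Finally, as $\kappa\to\infty$, (3.1) gives $(u-1)^3\sim27/(2\kappa)$, while $\ln\rho\sim\sqrt{2(u-1)}$. ∎

### 6.3 Proof of Theorem 2

*(i)* Let $e=\hat\zeta-\zeta$. Both $\hat\zeta$ and $\zeta$ lie in $\mathcal B$, so $\|e\|_1\le2\sqrt s\Delta$ and $\|e\|\le2\Delta$. Take $z=\zeta$ in (2.3), and replace $\hat A$ and $\hat b$ by $P(R^2)$ and $Q(R^2)R\zeta$. The errors in (6.3) contribute $O_P(s\epsilon_n)$, which is $o_P(1)$ under $(\mathrm U_k)$. The errors in (6.2) contribute $o_P(1)$. We obtain
$$
e^\top P(R^2)e+e^\top h(R)\zeta\le o_P(1).
$$
The matrix $R$ vanishes on the range of $\mathcal U$ and has spectrum in $[1,\sqrt\kappa]$ on its complement. By (2.1), $\|\mathcal U^\top e\|\le C\sqrt{s/p}\to0$. Hence (2.2) gives
$$
2e^\top P(R^2)e\ge\omega_k^{-2}\|e\|^2+\|h(R)e\|^2-o(1).
$$
Combining the two inequalities and completing the square,
$$
\omega_k^{-2}\|e\|^2+\|h(R)e+\zeta\|^2\le\Delta^2+o_P(1).
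$$
This proves (i). Since $\|e\|\le2\Delta$, the bound also holds in expectation.

*(ii)* We prove a statement that will also give Theorem 3.

**Lemma 4.** *Let $\zeta,\zeta'$ be fixed, finitely supported vectors of norm $\Delta$ with $0<\|\zeta-\zeta'\|\le2\omega_k\Delta$. Under $(\mathrm L_k)$ there are two priors on models satisfying Assumption 1, with whitened directions exactly $\zeta$ and exactly $\zeta'$ respectively, under which the laws of the data differ by $o(1)$ in total variation.*

*Proof.* Put $\varepsilon=\|\zeta-\zeta'\|/(2\Delta)\le\omega_k<1$, and take $h,\nu$ from Lemma 1. The Euclidean space $L^2(\nu)\oplus\mathbb R$ has dimension between $3$ and $2k+2$. Let $R_0$ act on it as multiplication by $t$ on the first summand and as the identity on the second. Define
$$
e_1=(1,0),\qquad z=\Bigl(\varepsilon h,\sqrt{1-\varepsilon^2/\omega_k^2}\Bigr),\qquad e_2=\frac{z-\varepsilon e_1}{\sqrt{1-\varepsilon^2}} .
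$$
By (6.1), $\|z\|=1$, and for $0\le j\le2k$,
$$
\langle e_1,R_0^jz\rangle=\begin{cases}0,&j\text{ odd},\\ \varepsilon\langle e_1,R_0^je_1\rangle,&j\text{ even}.\end{cases}
$$
In particular $e_1,e_2$ are orthonormal. Use them as the first two vectors of an orthonormal basis. Then $\Sigma_0=R_0^2$ and $\mu_0=\frac\Delta2R_0z$ satisfy (6.5) with $r=2$.

For every $V$, the model (6.4) has whitened direction $\Delta(\varepsilon e_1+\sqrt{1-\varepsilon^2}\,e_2)$. Reversing the first feature changes this to $\Delta(-\varepsilon e_1+\sqrt{1-\varepsilon^2}\,e_2)$. By Lemma 3, the two mixtures differ by $o(1)$.

This pair of vectors has the same norms and distance as $\zeta,\zeta'$, so an orthogonal map of the first $r+q$ features carries one pair to the other. Applying the map to the data preserves total variation and Assumption 1, and transforms the whitened direction by the same map. ∎

Apply Lemma 4 to the $2$-sparse vectors $\Delta(\pm\omega_ke_1+\sqrt{1-\omega_k^2}\,e_2)$. Their first coordinates differ by $2\omega_k\Delta$. The average of the two Bayes risks of any estimator in the $\ell_\infty$ norm is therefore at least $\omega_k\Delta(1-o(1))$. This proves (ii). The last assertion follows from $\|\cdot\|_\infty\le\|\cdot\|$. ∎

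### 6.4 Proof of Theorem 3

*(i)* If $\hat{\mathcal S}\ne\mathcal S_\zeta$, there are $i\in\mathcal S_\zeta$ and $j\notin\mathcal S_\zeta$ with $|\hat\zeta_i|\le|\hat\zeta_j|$. Then
$$
\tau\Delta\le|\zeta_i|\le|\hat\zeta_i-\zeta_i|+|\hat\zeta_j-\zeta_j|\le\sqrt2\,\|\hat\zeta-\zeta\| .
$$
By Theorem 2(i), this event has probability tending to zero uniformly.

*(ii)* Let $\zeta$ and $\zeta'$ each have an entry $\tau\Delta$, in different positions. If $s\ge2$, let them share $s-1$ further entries equal to $\Delta\sqrt{(1-\tau^2)/(s-1)}$, which is at least $\tau\Delta$. Both vectors are admissible for $\Theta_s(\tau)$, their supports differ, and $\|\zeta-\zeta'\|=\sqrt2\tau\Delta\le2\omega_k\Delta$. By Lemma 4, the error probabilities of any selector under the two priors sum to at least $1-o(1)$. ∎

### 6.5 Theoretical results for Section 4

**Proof of Theorem 4.** Form $\hat b$ as in Algorithm 1, using the polynomial $Q$ that attains $E_k$. Lemma 2 gives $\|\hat b-RQ(R^2)\zeta\|_\infty=o_P(1)$. Moreover
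$$
\|RQ(R^2)\zeta-(I-\mathcal U\mathcal U^\top)\zeta\|\le E_k\Delta,\qquad\|\mathcal U\mathcal U^\top\zeta\|_\infty\le L\Delta/\sqrt p .
$$
Truncating the coordinates of $\hat b$ to $[-\Delta,\Delta]$ gives the upper bound.

For the lower bound, duality for best uniform approximation provides a finitely supported probability measure $\nu$ on $[1,\sqrt\kappa]$ and a function $f$ with values $\pm1$ such that
$$
\int f\,d\nu=E_k,\qquad\int t^{2m+1}f\,d\nu=0\quad(0\le m\le k-1).
$$
The case $m=0$ shows that $\nu$ has at least two atoms. On $L^2(\nu)$ let $R_0$ be multiplication by $t$, and take $e_1=1$, $\Sigma_0=R_0^2$ and $\mu_0=\frac\Delta2R_0f$. Then (6.5) holds with $r=1$. The two mixtures of Lemma 3 have $\|\zeta\|=\Delta$ and $\zeta_1=\pm E_k\Delta$, which gives the lower bound. ∎

**Proof of Theorem 5.** *Upper bound.* We use the persistence argument of Greenshtein and Ritov (2004). Take $k=1$ in Section 2.3 and let $A=[\,I_p,\ p^{-1/2}\hat{\mathcal U}\,]$. Since $\lambda_1\le Lp$, the diagonal of $A^\top\Sigma A$ is bounded by $L$. Let $\hat w$ maximize $2w^\top\hat\delta-\|Y_1w\|^2/n_0$ over
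$$
\{Az:\ \|z\|_1\le(1+L\sqrt{2d})\sqrt s\,\Delta\},
$$
and classify by the sign of $\hat w^\top(\mathbf Z-\frac{\bar X_1+\bar X_2}2)$. By Bernstein's inequality, the criterion is within $O_P(s\sqrt{\ln p/n})=o_P(1)$ of $\Psi(w)=2w^\top\delta-w^\top\Sigma w$, uniformly on this set. The error in the intercept is also $o_P(1)$.

Let $c_0=2/(1+\sqrt\kappa)$ and
$$
w_0=c_0\Sigma^{-1}\Sigma_\perp\zeta=c_0(\zeta-\hat{\mathcal U}v),\qquad v=(\hat{\mathcal U}^\top\Sigma\hat{\mathcal U})^{-1}\hat{\mathcal U}^\top\Sigma\zeta .
$$
With probability tending to one,
$$
\frac p{2L}\|v\|^2\le v^\top\hat{\mathcal U}^\top\Sigma\hat{\mathcal U}v\le\zeta^\top\Sigma\zeta\le Ls\Delta^2,
$$
so $w_0$ is feasible. We have $\Sigma_\perp\Sigma^{-1}\Sigma_\perp=\Sigma_\perp$, and $2c_0t-c_0^2t^2\ge\gamma^2$ on $[1,\sqrt\kappa]$. Hence (6.2) and (2.1) give
$$
\Psi(w_0)=\zeta^\top(2c_0R-c_0^2R^2)\zeta+o_P(1)\ge\gamma^2\Delta^2-o_P(1).
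$$
The same bound follows for $\Psi(\hat w)$. Whenever $\Psi(w)>0$,
$$
\frac{w^\top\delta}{\sqrt{w^\top\Sigma w}}\ge\sqrt{\Psi(w)},\qquad\sqrt{w^\top\Sigma w}\ge\frac{\Psi(w)}{2\Delta}.
$$
The second inequality makes the intercept error negligible. The first then bounds the misclassification probability by $\Phi(-\gamma\Delta/2)+o(1)$.

*Lower bound.* Let $R_0$ be a symmetric $2\times2$ matrix with eigenvalues $1$ and $\sqrt\kappa$. Choose its eigenvectors so that $e_1$ has squared projections $\sqrt\kappa/(1+\sqrt\kappa)$ and $1/(1+\sqrt\kappa)$ on them, respectively. Then $e_1^\top R_0e_1/\|R_0e_1\|=\gamma$. Use (6.4) with $r=\ell=1$, $\Sigma_0=R_0^2$, $\mu_0=\frac\Delta2R_0e_1$ and $V$ uniform, so that $\zeta=\Delta e_1$.

The observations can be written as $(x_i,\ f_iV+g_i)$. Here $(x_i,f_i)\sim\mathcal N(y_i\mu_0,\Sigma_0-e_2e_2^\top)$ and $g_i\sim\mathcal N(0,I_q)$ are independent, and $i=0$ is the test point. Replacing $V$ by a $\mathcal N(0,I_q/q)$ vector with the same direction costs $O(n/q)$ in Kullback–Leibler divergence, so we make this replacement.

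Given all $(y_i,x_i,f_i)$ and the training data, $V$ has law $\mathcal N(\hat V,\varsigma^2I)$ with $\varsigma^2=(q+\sum_{i\ge1}f_i^2)^{-1}$. Moreover $\mathbb E\|\hat V\|^2=\mathbb E(1-q\varsigma^2)=O(n/q)$. The conditional law of $f_0V+g_0$ has divergence at most
$$
\tfrac12f_0^2\|\hat V\|^2+\frac{f_0^4}{4q}=o_P(1)
$$
from $\mathcal N(0,I_q)$. Up to $o(1)$ in total variation, this part of the test point may therefore be replaced by independent noise. Only $x_0$ then carries information about $y_0$, and the Bayes error based on $x_0$ is $\Phi(-\gamma\Delta/2)$. ∎
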